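\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tn}[2]{\|#1\|_{(#2)}}

\begin{document}
\title{\LARGE Constant-Factor Stackelberg Defense of Undirected Second Order
Networks Against Any Number of Attacked Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the $\mathcal{H}_2$ attacker-defender game of Pirani,
Taylor and Sinopoli on a connected undirected network with relative position
and velocity feedback. The defender installs self-feedback at $f$ nodes, and
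the attacker then strikes $p$ nodes. We give a deterministic polynomial-time
algorithm that respects the defense budget and comes within a factor of $44$ of
the Stackelberg value. The guarantee holds for all $f$ and $p$, all positive
edge weights, and all nonnegative feedback gains that are not identically zero.
The gains may differ between nodes. If $p$ is unknown, the defender may
prescribe a target for each value of $p$. Whenever some defense meets all the
targets, we find one that meets them all within a factor of $110$. Finally,
achieving any constant factor below $10/9$ is NP-hard, already for unit weights,
a common gain and $p=f$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
The operator of a vehicle formation or a similar networked system can usually
give absolute measurements to only a few agents. An adversary who sees this
placement will strike where the network is least protected. The operator must
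therefore control the total exposure of the worst few nodes. The number of
possible placements grows exponentially with the budget, so an equilibrium
strategy is of practical use only if it can be computed or approximated
efficiently.

\subsection{Related Work}
The game was introduced in \cite{PTS}. For relative velocity feedback, a single
defense node facing a single attack belongs at the effective center of the graph
\cite[Thm.~3]{PTS}. For $p=f>1$, the equilibrium is expressed as a min-max over
node sets \cite[Thm.~4]{PTS}, and no efficient method is given for finding it.

The two extreme attack budgets have been studied under other names. The case
$p=n$, where $n$ is the number of nodes, is leader selection for coherence
\cite{Lin,Clark,Mackin,Li}. Supermodularity gives greedy bounds there, with an
additive error proportional to the cost of a single leader. The case $p=1$ is
the maximum variance problem, which is not supermodular \cite{Patterson}. The
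method of \cite{Krause} treats such min-max problems with a logarithmic increase
of the budget. Closest to our work, Yalamanchili and Bhaskara \cite{YB} reduce
the choice of perfectly grounded nodes to column subset selection. They obtain a
factor $O(\delta^{-2})$ for the largest resistance, and related bounds for
$\ell_q$ objectives, while exceeding the budget by a factor $1+O(\delta)$.

In metric clustering, constant factors are known for the sum of the $p$ largest
distances and for symmetric norms \cite{Byrka,CS}. Those results do not apply
directly, because defense nodes act in parallel. For instance, the resistance
from the center of a star to $f$ grounded leaves is $1/f$ times its distance to
the nearest one. With finite gains, even a tightly coupled cluster may need many
defense nodes.

\subsection{Contributions}
Our results, all for connected undirected graphs, are the following.
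\begin{itemize}
\item For relative velocity feedback, the Stackelberg strategy is approximated
within a factor of $44$ in polynomial time. This holds for all budgets, positive
weights and nonnegative gains, and uses no extra defense nodes
(Theorem~\ref{thm:main}). We know of no earlier such guarantee for $1<p<n$, the
range that contains the multi-node game of \cite{PTS}.
\item In the same game, any jointly achievable targets for the attack budgets
$p=1,\dots,n$ are met at once within a factor of $110$
(Theorem~\ref{thm:all}). A constant factor follows for every symmetric norm of
the resistances to ground (Corollary~\ref{cor:list}).
\item Achieving a constant factor below $10/9$ is NP-hard in the original
setting of \cite{PTS} (Theorem~\ref{thm:hard}).
\item For the other payoff in \cite{PTS}, the largest-degree rule is shown to be
optimal for every positive common gain and all budgets
(Proposition~\ref{prop:deg}).
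\end{itemize}
All proofs are in the Appendix.

Several tools are borrowed. Selecting separated representatives and then closing
a cheap part of them follows the $k$-median rounding of \cite{CGTS}. Thresholds
and geometrically spaced budgets come from \cite{Byrka,CS}, and the round-or-cut
use of the ellipsoid method from \cite{Carr}. Local search on a determinant is
used in \cite{Madan,YB}. We also use the greedy inequality of \cite{NWF} and the
recoloring argument of \cite{Lovasz}. The main new step is
Proposition~\ref{prop:round}, which restores the exact budget and accounts for
finite gains while bounding the resistance of every node.

\section{Graph Theory}\label{sec:graph}
Let $\mathcal{G}$ be a connected undirected graph on a set $\V$ of $n$ nodes,
with positive edge weights $a_{ij}$ and Laplacian $L$. We write $T+i$ and $T-v$
for adding and removing one node, and $\e_i$ for a unit vector. Inequalities
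between vectors are entrywise. For $y\ge0$, let $\tn{y}{p}$ be the sum of the
$p$ largest entries of $y$. For $t\ge0$,
\begin{equation}\label{eq:top}
\tn{y}{p}\le pt+\sum_i(y_i-t)^+,
\end{equation}
with equality when $t$ is the $p$-th largest entry.

For nonempty $U\subseteq\V$, the matrix $L_{-U}$ is $L$ without the rows and
columns in $U$. The effective resistance from $i$ to $U$ is
$R(i,U)=(L_{-U}^{-1})_{ii}$, and is $0$ for $i\in U$. By the maximum principle,
the inverse $X$ of a grounded Laplacian satisfies $0\le X_{ij}\le X_{ii}$. See
\cite{LP,DB} for the standard facts on electrical networks that we use.

For $v\in T\subseteq\V$, let $h_v$ equal $1$ at $v$ and $0$ on $T-v$, with
$Lh_v=0$ outside $T$. Then $h_v\ge0$, $\sum_{v\in T}h_v=\one$, and
\begin{equation}\label{eq:kron}
Lh_v=c_v\e_v-\sum_{w\in T-v}\gamma_{vw}\e_w,\qquad
c_v=\sum_{w\in T-v}\gamma_{vw}.
\end{equation}
Here $\gamma_{vw}=\gamma_{wv}\ge0$ are the edge weights of the Kron reduction
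(Schur complement) of $L$ onto $T$. If $|T|=1$, then $h_v=\one$ and $c_v=0$.
Otherwise $c_v=1/R(v,T-v)$.

For $i\notin T$, the reduction onto $T+i$ joins $i$ to $v$ with weight
$h_v(i)/R(i,T)$. Eliminating $i$ therefore gives
\begin{equation}\label{eq:mesh}
\gamma_{vw}\ge h_v(i)h_w(i)/R(i,T).
\end{equation}
Summing over $w\in T-v$ yields
\begin{equation}\label{eq:var}
h_v(i)\bigl(1-h_v(i)\bigr)\le c_vR(i,T),
\end{equation}
which also holds, trivially, for $i\in T$.

\section{System Model and Preliminaries}
Node $j$ has an available gain $k_j\ge0$, and not all gains are zero. A zero
gain models a node that cannot be instrumented. Defending a set $D$ replaces $L$
by
\[
L_D=L+\sum_{j\in D}k_j\e_j\e_j^T .
\]
We call $D$ \emph{admissible} if $|D|\le f$ and $D$ contains a node of positive
gain. Then $L_D$ is positive definite, and
\[
r_D(i)=(L_D^{-1})_{ii}
\]
is the resistance from $i$ to ground. Enlarging $D$ cannot increase $r_D$, so it
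makes no difference whether $|D|\le f$ or $|D|=f$ is required. All data are
rational, and running times refer to their binary length.

For $A,U\subseteq\V$ and $i\notin U$, put
\begin{equation}\label{eq:cap}
C_A(i,U)=\min\{\phi^TL_A\phi:\ \phi(i)=1,\ \phi|_U=0\}.
\end{equation}
Dirichlet's principle gives $C_D(i,\emptyset)=1/r_D(i)$ and
$C_\emptyset(v,T-v)=c_v$. By the maximum principle, the minimizer in
\eqref{eq:cap} is nonnegative, and none of its entries increases when $A$, $U$
or a gain grows.

\subsection{Attack Model}
Let the columns of $E_F$ be the vectors $\e_i$ of the attacked nodes $i\in F$.
With positions $x_1$ and velocities $x_2$, the attacked system is
\begin{align*}
\dot x_1&=x_2+E_F\zeta_1,\\
\dot x_2&=-L_Dx_1-L_Dx_2+E_F\zeta_2 .
\end{align*}
For the output $x_2$, substitution in the Lyapunov equation shows that the
observability Gramian is $\frac12\diag(I,L_D^{-1})$. As in \cite{PTS}, the
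squared $\mathcal{H}_2$ norm from $(\zeta_1,\zeta_2)$ to $x_2$ is thus
\[
J_2(F,D)=\frac{|F|}{2}+\frac12\sum_{i\in F}r_D(i).
\]

\subsection{Attacker-Defender Game}
\begin{definition}
Let $1\le f,p\le n$. The defender commits to an admissible set $D$. Having seen
$D$, the attacker picks a set $F$ of $p$ nodes and receives $J_2(F,D)$ from the
defender.
\end{definition}

The best response attacks the $p$ largest entries of $r_D$. The Stackelberg
value is therefore $J_2^*=\frac12(p+\OPT_p)$, where
\[
\OPT_p=\min_{D\text{ admissible}}\tn{r_D}{p}.
\]
The game in \cite{PTS} has unit weights, a common gain $k$, and $p=f$.

\section{Attacker-Defender Game on $J_1$}
For absolute velocity feedback, \cite{PTS} uses the payoff
\[
J_1(F,D)=\frac12\sum_{i\in F\setminus D}(d_i+1)
+\frac12\sum_{i\in F\cap D}\frac{d_i+1}{k+1},
\]
where $d_i$ is the degree of $i$.\footnote{We take $J_1$ as given and do not
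identify it with an $\mathcal{H}_2$ norm. The Gramian block $\frac12LH^{-1}$
proposed in \cite{PTS} is symmetric only if the damping matrix $H$ commutes with
$L$.} Defending the largest degrees is shown to be optimal in
\cite[Thm.~2]{PTS} when $p=f\le n/2$ and $k\ge\frac12(fd_{\max}-2)$. These
conditions can be dropped.

\begin{proposition}\label{prop:deg}
For all $k>0$ and $1\le f,p\le n$, any set of $f$ nodes of largest degree
minimizes $\max_{|F|=p}J_1(F,D)$ over $|D|=f$.
\end{proposition}

\section{Attacker-Defender Game on $J_2$}

\subsection{Known Number of Attacked Nodes}
Even exact solutions for $p=1$ and $p=n$ can both fail at an intermediate $p$.

\begin{example}
Let $s$ be a large integer. Take a hub cluster of $s^3$ nodes. Attach to it two
single nodes by resistances $s$ and $s^2$, and two clusters of $s^3$ nodes by
resistances $1$ and $s/2$. Let the common gain and the weights inside the
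clusters tend to infinity, and let $f=3$.

The optimum for $p=n$ defends the three large clusters, so
$\tn{r_D}{s}=s^2+s$. Any optimum for $p=1$ defends both single nodes. This
leaves some large cluster at resistance at least $s/4$, so
$\tn{r_D}{s}\ge s^2/4$. Yet defending the hub, the farther single node and the
farther cluster gives $\tn{r_D}{s}=2s-1$. Both extreme solutions thus lose a
factor $\Omega(n^{1/3})$ at $p=s$.
\end{example}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm with the following property.
Given a connected undirected graph with positive weights, gains $k_j\ge0$ that
are not all zero, and budgets $1\le f,p\le n$, it returns an admissible $D$ with
\[
\tn{r_D}{p}\le44\,\OPT_p .
\]
In particular, $\max_{|F|=p}J_2(F,D)\le44\,J_2^*$.
\end{theorem}

Some constant loss is unavoidable unless P${}={}$NP.

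\begin{theorem}\label{thm:hard}
Fix a rational $k>0$ and a constant $1\le\beta<10/9$. On graphs with unit
weights and common gain $k$, and with $p=f$ part of the input, it is NP-hard to
find an admissible $D$ with $\max_{|F|=p}J_2(F,D)\le\beta J_2^*$.
\end{theorem}

\subsection{Unknown Number of Attacked Nodes}
A defender who does not know $p$ can specify a tolerable loss for each of its
values.

\begin{theorem}\label{thm:all}
Let the graph, the gains and $f$ be as in Theorem~\ref{thm:main}, and let
targets $Z_1,\dots,Z_n>0$ be given. Suppose that some admissible $O$ satisfies
$\tn{r_O}{p}\le Z_p$ for all $p$. Then an admissible $D$ with
\[
\tn{r_D}{p}\le110\,Z_p\qquad(p=1,\dots,n)
\]
can be found in deterministic polynomial time.
\end{theorem}

A norm is \emph{symmetric} if it is invariant under permutations and sign
changes of the coordinates.

\begin{corollary}\label{cor:list}
From the graph, the gains and $f$ alone, one can compute in polynomial time a
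list of admissible sets with the following property. For every admissible $O$,
a single $D$ in the list satisfies $\|r_D\|\le440\,\|r_O\|$ in all symmetric
norms.
\end{corollary}

For example, if $p$ has a prior distribution $\pi$, then
$\sum_p\pi_p\tn{r_D}{p}$ is a symmetric norm of $r_D$. The same list therefore
contains a $440$-approximate defense for every prior.

\section{Construction of the Defense Set}
Throughout, $\eps=1/400$ and $\lambda=1+\eps$. The algorithm works with a
positive vector $\rho$, which is a guess for the resistances under an optimal
defense. It either rounds $\rho$ to a defense set or refutes the guess by a
linear inequality.

\subsection{Nets and Cells}
\begin{lemma}\label{lem:net}
For any $\rho>0$, one can find in polynomial time a nonempty $T\subseteq\V$ such
that, for all $v\in T$ and $i\in\V$,
\begin{equation}\label{eq:net}
6\rho_vc_v\le1,\quad R(i,T)\le6\lambda\rho_i,\quad
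h_v(i)\rho_v\le\lambda\rho_i .
\end{equation}
\end{lemma}

We call $T$ a \emph{$\rho$-net}. It may have more than $f$ nodes, and they may
have zero gain. For $v\in T$, define the \emph{cell} $B_v$ and the vector $u_v$
by
\[
B_v=\{i:h_v(i)>\tfrac12\},\qquad u_v(i)=\frac{(h_v(i)-\frac12)^+}{c_v}.
\]
If $|T|=1$, then $B_v=\V$ and we set $u_v=0$. The cells are disjoint because
$\sum_vh_v=\one$. For $W\subseteq T$, write $u_W=\sum_{v\in W}u_v$.

The benefit of defending $A\subseteq B_v$ is measured by
\[
\Gamma_v(A)=C_A(v,T-v)-c_v .
\]
Let $A_{v,0}=\emptyset$. Form $A_{v,m}$ from $A_{v,m-1}$ by adding a new node of
$B_v$ that increases $\Gamma_v$ most, or nothing if $B_v$ is exhausted. Put
$\alpha_{v,m}=\Gamma_v(A_{v,m})$ and
$\delta_{v,m}=\alpha_{v,m}-\alpha_{v,m-1}$.

\begin{lemma}\label{lem:cell}
Let $O$ be admissible and $v\in T$. If $O\cap B_v=\emptyset$, then
$r_O\ge u_v$. In all cases, for $m\ge1$, we have
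$0\le m\delta_{v,m}\le\alpha_{v,m}$ and
\[
1/r_O(v)\le2c_v+\alpha_{v,m}+(|O\cap B_v|-1)\,\delta_{v,m}.
\]
\end{lemma}

\subsection{Rounding a Fractional Defense}
Fix $\rho$ and a $\rho$-net $T$. Consider the following linear system in
$y\in\mathbb{R}^{\V}$ and $b,q\in\mathbb{R}^T$, with $v\in T$ and $1\le m\le f$:
\begin{subequations}\label{eq:sys}
\begin{gather}
b_v\ge0,\qquad b_v+q_v\ge1,\qquad\sum_{w\in T}b_w\le f,\label{eq:s1}\\
0\le q_v\le2c_vy_v,\label{eq:s2}\\
\frac{2}{\rho_v}-\frac{y_v}{\rho_v^2}
\le2c_v+\alpha_{v,m}+(b_v-1)\delta_{v,m}.\label{eq:s3}
\end{gather}
\end{subequations}
For admissible $O$, let $b^O_v=|O\cap B_v|$. Let $q^O_v$ be $1$ if $b^O_v=0$,
and $0$ otherwise. Then $(y,b^O,q^O)$ solves \eqref{eq:sys} for every
$y\ge r_O$. Indeed, \eqref{eq:s1} holds because the cells are disjoint. If
$q_v^O=1$, Lemma~\ref{lem:cell} gives $y_v\ge u_v(v)=1/(2c_v)$, which is
\eqref{eq:s2}. The same lemma gives \eqref{eq:s3}, whose left side is at most
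$1/y_v$.

The next result rounds a fractional solution. It needs a set $W$ of cells that we
are willing to leave undefended.

\begin{proposition}\label{prop:round}
Suppose that $(\rho,b,q)$ solves \eqref{eq:sys}. Let
$W\subseteq\{v\in T:c_v>0\}$ satisfy $|W|\ge3\lfloor\sum_vq_v\rfloor$. Then
there is an admissible $D$ with
\[
r_D\le\lambda^2\bigl(30\rho+\tfrac92u_W\bigr).
\]
It can be found in time polynomial in the size of the data and in the largest
ratio $c_v/c_w$ with $v,w\in W$.
\end{proposition}

\subsection{Finding a Fractional Defense}
To make a cheap $W$ available, we add \emph{side constraints}. These are linear
inequalities in $q$, computed from the net by a polynomial-time rule.

\begin{lemma}\label{lem:search}
Let targets $Z_p>0$ be given for $p$ in a nonempty set $P$, and put
$\eta=\eps\min_PZ_p/(2n)$. Suppose that an admissible $O$ satisfies
$\tn{r_O}{p}\le Z_p$ for $p\in P$, and that $q^O$ satisfies the side constraints
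of every net. Then, without knowing $O$, one can find in polynomial time a
vector $\rho$ with
\begin{equation}\label{eq:rho}
\rho\ge\eta\one,\qquad\tn{\rho}{p}\le\lambda Z_p\quad(p\in P),
\end{equation}
a $\rho$-net, and a solution $(\rho,b,q)$ of \eqref{eq:sys} and the side
constraints.
\end{lemma}

By \eqref{eq:net} and \eqref{eq:s2}, any such solution has $0\le3q_v\le1$.

\begin{appendix}

\subsection{Proof of Proposition~\ref{prop:deg}}
\begin{proof}
Each node has a score, and the attacker collects the $p$ largest scores. Suppose
that $i\notin D$, $j\in D$ and $a=d_i+1\ge a'=d_j+1$. Let $\theta=1/(k+1)$.
Moving the defense from $j$ to $i$ changes twice their scores from
$(a,\theta a')$ to $(\theta a,a')$. Neither the maximum nor the sum of this pair
increases, so the attacker's best payoff does not increase. Such moves turn any
$D$ with $|D|=f$ into any prescribed set of $f$ nodes of largest degree.
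\end{proof}

\subsection{Proof of Lemma~\ref{lem:net}}
\begin{proof}
For nonempty $T$, let
\[
\Phi(T)=\det L_{-T}\Big/\prod_{v\in T}(6\rho_v),
\]
where an empty determinant is $1$. By Cramer's rule, adding $i\notin T$
multiplies $\Phi$ by $R(i,T)/(6\rho_i)$.

Suppose $|T|\ge2$. Deleting $v$ then multiplies $\Phi$ by $6\rho_vc_v$, and
exchanging $v$ for $i\notin T$ multiplies it by $c_vR(i,T-v)\rho_v/\rho_i$. For
$X=L_{-(T-v)}^{-1}$ we have $R(i,T-v)=X_{ii}\ge X_{iv}=h_v(i)/c_v$. So an
exchange multiplies $\Phi$ by at least $h_v(i)\rho_v/\rho_i$. This is also true
for $|T|=1$, since $\det L_{-\{v\}}$ does not depend on $v$ by the matrix-tree
theorem.

Start from one node. Delete a node whenever this increases $\Phi$ and leaves $T$
nonempty. Add or exchange a node whenever this multiplies $\Phi$ by more than
$\lambda$. The quantity $|\log\Phi|$ is polynomially bounded, so there are
polynomially many additions and exchanges. There are no more deletions than
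additions. At termination \eqref{eq:net} holds, its last two inequalities being
trivial for $i\in T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cell}}
\begin{proof}
For $i\in B_v$, put $\theta=h_v(i)-\frac12$ and
$\psi=\min\{(h_v-\frac12)^+,\theta\}$. This vector vanishes outside $B_v$ and
equals $\theta$ at $i$ and at $v$. It is a nondecreasing $1$-Lipschitz function
of $h_v$. An edge-by-edge comparison and \eqref{eq:kron} give
\[
\psi^TL\psi\le\psi^TLh_v=c_v\theta .
\]
Using $\psi/\theta$ in \eqref{eq:cap}, we obtain
\begin{equation}\label{eq:exit}
C_\emptyset(i,\V\setminus B_v)\le c_v/\theta .
\end{equation}
If $O$ misses $B_v$, the left side is at least $1/r_O(i)$. This proves
$r_O\ge u_v$.

For $j\notin A$, differentiating the minimum in \eqref{eq:cap} with respect to
the gain at $j$ gives
\[
C_{A+j}(v,U)-C_A(v,U)=\int_0^{k_j}\phi_s(j)^2\,ds,
\]
where $\phi_s$ is the minimizer when that gain is $s$. This increment is
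nonnegative, and it is nonincreasing in both $A$ and $U$.

Monotonicity in $A$ shows that $\Gamma_v$ is nondecreasing and submodular. Hence
$\delta_{v,m}$ is nonnegative and nonincreasing in $m$, so
$m\delta_{v,m}\le\alpha_{v,m}$. Moreover, for $A\subseteq B_v$,
\[
\Gamma_v(A)\le\Gamma_v(A\cup A_{v,m-1})\le\alpha_{v,m-1}+|A|\delta_{v,m}.
\]
Now take $A=O\cap B_v$ and $U=\V\setminus B_v\supseteq T-v$. Monotonicity of the
increments in $U$ gives
\[
1/r_O(v)\le C_A(v,U)\le C_\emptyset(v,U)+\Gamma_v(A).
\]
By \eqref{eq:exit} with $i=v$, we have $C_\emptyset(v,U)\le2c_v$. Combining
these bounds proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:round}}
\begin{proof}
\emph{Step 1: choosing the undefended cells.}
Color $W$ with three colors. If the $\gamma$-weight from some $v$ to its own
color exceeds $\lambda c_v/3$, move $v$ to a color to which its weight is at
most $c_v/3$. The total monochromatic weight is at most $\sum_Wc_v$, and this
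move lowers it by more than $\eps c_v/3$. The process therefore ends within the
stated time.

Let $Q$ be a largest color class and $S=T\setminus Q$. Then
$|Q|\ge\lfloor\sum_vq_v\rfloor$. For $v\in Q$, the weight
$\sigma_v=\sum_{w\in S}\gamma_{vw}$ satisfies
\begin{equation}\label{eq:out}
\sigma_v\ge\frac{2-\eps}{3}\,c_v
\ge\frac{2-\eps}{1+\eps}\sum_{w\in Q-v}\gamma_{vw}.
\end{equation}
In particular $\sigma_v>0$ for $v\in Q$, so $S$ is nonempty.

\emph{Step 2: the effect of removing $Q$.}
We claim that, for every $i$,
\begin{equation}\label{eq:prune}
R(i,S)\le3\lambda\bigl(R(i,T)+u_W(i)\bigr).
\end{equation}
We may assume $Q\ne\emptyset$. Write $R=R(i,T)$ and $z_v=h_v(i)$ for $v\in Q$.
Let $\Lambda$ be the principal submatrix on $Q$ of the Kron reduction onto $T$.
It is a Laplacian plus $\diag(\sigma_v)$. Block inversion of $L_{-S}$ gives
\[
R(i,S)=R+z^T\Lambda^{-1}z\le R+\sum_{v\in Q}z_v^2/\sigma_v .
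\]
Let $v_1$ maximize $z_v$ over $Q$. The identity $x^2=x(1-x)+2x(x-\frac12)$,
together with \eqref{eq:var} and \eqref{eq:out}, yields
\[
z_{v_1}^2/\sigma_{v_1}\le\frac{3}{2-\eps}\bigl(R+2u_W(i)\bigr).
\]
Let $\bar z=\sum_{v\in Q-v_1}z_v$. If $\bar z=0$, the other terms vanish.
Otherwise $i\notin T$. For $v\in Q-v_1$, the choice of $v_1$ gives
$\sum_{w\in Q-v}z_w\ge\bar z$. Then \eqref{eq:mesh} and \eqref{eq:out} give
$\sigma_v\ge\frac{2-\eps}{1+\eps}\,z_v\bar z/R$. In either case,
\[
\sum_{v\in Q-v_1}z_v^2/\sigma_v\le\frac{1+\eps}{2-\eps}\,R .
\]
Adding the bounds gives $R(i,S)\le\frac{6}{2-\eps}(R+u_W(i))$, which implies
\eqref{eq:prune}.

\emph{Step 3: placing the feedback loops.}
Let
\[
m_v=\max\{1,\lfloor b_v\rfloor\},\qquad D=\bigcup_{v\in S}A_{v,m_v}.
\]
By \eqref{eq:s1}, $m_v\le b_v+q_v$. The integer $\sum_Tm_v$ is thus at most
$f+\lfloor\sum_vq_v\rfloor$. Omitting $Q$ lowers it by at least $|Q|$, so
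$|D|\le f$.

Apply \eqref{eq:s3} with $y=\rho$ and $m=m_v\le f$. Since
$(b_v-1)\delta_{v,m}\le m\delta_{v,m}\le\alpha_{v,m}$, we get
$1/\rho_v\le2(c_v+\alpha_{v,m})$. Hence, for $v\in S$,
\begin{equation}\label{eq:strong}
M_v:=C_D(v,T-v)\ge\frac{1}{2\rho_v}\ge3c_v .
\end{equation}
In particular $M_v>c_v$. So $D$ contains a node of positive gain and is
admissible.

\emph{Step 4: the resistances under $D$.}
Fix $i$ and let $\phi=L_D^{-1}\e_i$. Then $0\le\phi\le r_D(i)\one$ and
$L\phi\le\e_i$. The restriction $\psi$ of $\phi-(\max_S\phi)\one$ to
$\V\setminus S$ thus satisfies $L_{-S}\psi\le\e_i$ if $i\notin S$. Since
$L_{-S}^{-1}\ge0$ entrywise,
\begin{equation}\label{eq:mp}
r_D(i)\le R(i,S)+\max_{v\in S}\phi(v).
\end{equation}
This is trivially true for $i\in S$ as well.

For $v\in S$, let $g$ be the minimizer defining $M_v$, so that $0\le g\le h_v$.
The vector $L_Dg$ vanishes outside $T$ and equals $M_v$ at $v$. At $w\in T-v$ it
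equals $-\sum_ja_{wj}g(j)\ge(Lh_v)(w)=-\gamma_{vw}$. Therefore
\[
h_v(i)\ge g(i)=\phi^TL_Dg\ge M_v\phi(v)-c_vr_D(i).
\]
By \eqref{eq:strong} and \eqref{eq:net}, it follows that
$\phi(v)\le2\lambda\rho_i+r_D(i)/3$. Substituting in \eqref{eq:mp}, and then
using \eqref{eq:prune} and \eqref{eq:net}, we obtain
\begin{align*}
r_D(i)&\le\tfrac32\bigl(R(i,S)+2\lambda\rho_i\bigr)\\
&\le(27\lambda^2+3\lambda)\rho_i+\tfrac92\lambda\,u_W(i).
\end{align*}
This implies the stated bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:search}}
\begin{proof}
The box
\[
K=\{y:r_O+\eta\one\le y\le r_O+2\eta\one\}
\]
has volume $\eta^n$ and lies in $[0,2\min_PZ_p]^n$. All of its points satisfy
\eqref{eq:rho}.

Given a query point $\rho$, first test \eqref{eq:rho}. If it fails, a coordinate
or a sum of $p$ coordinates separates $\rho$ from $K$. Otherwise compute a
$\rho$-net. Test by linear programming whether \eqref{eq:sys} and the side
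constraints have a solution with $y=\rho$, and stop if they do.

If they do not, write all these inequalities as $G_1(b,q)\le g_0+G_2y$. Farkas'
lemma gives $\xi\ge0$ with $\xi^TG_1=0$ and $\xi^T(g_0+G_2\rho)<0$, and $\xi$
can be computed in polynomial time. Every $y\in K$ has the solution
$(b^O,q^O)$, so $\xi^T(g_0+G_2y)\ge0$. This separates $\rho$ from $K$.

We now use the central-cut ellipsoid method \cite[Thm.~3.2.1]{GLS}. If every
query is answered by a separating hyperplane, it produces an ellipsoid that
contains $K$ and has volume at most any prescribed $\nu>0$. Its running time is
polynomial in $n$ and in the binary lengths of $\nu$ and of the initial radius.
For $\nu=\eta^n/2$ no such ellipsoid exists. So we stop at one of the
polynomially many queries.
\end{proof}

When the lemma is invoked below with guessed parameters, a run is discarded if
it reaches the volume bound or produces an inequality with $\xi^TG_2=0$. Neither
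can happen when the hypotheses hold.

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $O$ be optimal, and let $t^*$ be the $p$-th largest entry of $r_O$. Taking
$\phi=\one$ in \eqref{eq:cap} gives $\OPT_p\ge1/\sum_jk_j$. Also
$\OPT_p\le\tn{r_{\{j\}}}{p}$ whenever $k_j>0$. So among polynomially many powers
$Z$ of $\lambda$, one satisfies $\OPT_p\le Z\le\lambda\OPT_p$. Among the
multiples $t$ of $\eps Z/p$ in $[0,\lambda Z/p]$, one satisfies
$t^*\le t\le t^*+\eps Z/p$. We try all pairs $(Z,t)$ and return the best set
found. It suffices to analyze the correct pair.

For a net $T$, let $\omega_v=\sum_i(u_v(i)-t)^+$ and impose the side constraint
\[
\sum_{v\in T}q_v\omega_v\le\lambda Z-pt .
\]
It holds for $q^O$. Indeed, the cells are disjoint, so Lemma~\ref{lem:cell} and
\eqref{eq:top} bound the left side by
\[
\sum_i(r_O(i)-t^*)^+=\OPT_p-pt^*\le\lambda Z-pt .
\]
Apply Lemma~\ref{lem:search} with $P=\{p\}$ and $Z_p=Z$, and let
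$N=\lfloor\sum_vq_v\rfloor$.

The numbers $3q_v$ lie in $[0,1]$ and sum to at least $3N$. Hence $|T|\ge3N$,
and the set $W$ of the $3N$ nodes with smallest $\omega_v$ satisfies
$\sum_W\omega_v\le3\sum_Tq_v\omega_v$. If $|T|=1$, then $W$ is empty. By
\eqref{eq:top},
\[
\tn{u_W}{p}\le pt+\sum_{v\in W}\omega_v\le3\lambda Z .
\]
For $v\in W$ we have $6\eta\le1/c_v=2u_v(v)\le6\lambda Z$. So the ratios
$c_v/c_w$ on $W$ are $O(n)$, in every run that is not discarded.
Proposition~\ref{prop:round} now gives, in polynomial time, an admissible $D$
with
\[
\tn{r_D}{p}\le\lambda^3(30+13.5)Z\le43.5\,\lambda^4\,\OPT_p .
\]
Finally, $43.5\,\lambda^4<44$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
It is NP-complete to decide whether a connected simple cubic graph has a vertex
cover of size $f$ \cite{Mohar}. Vertex cover is also the starting point for the
NP-hardness of the total resistance problem in \cite{Li}.

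Fix a large integer $s$. Replace each edge by a path of $24s$ unit edges. At the
midpoint attach a path of $s$ edges, and at the far end of that path attach $f$
leaves. Call this subgraph the gadget of the edge.

Suppose that $D$ is a vertex cover of size $f$. Consider an original edge $vw$
with $v\in D$. Either $w\in D$, or the other two paths at $w$ lead to $D$, with
parallel resistance $12s$. So the node at distance $x$ from $v$ on the
subdivided edge has resistance at most $x(36s-x)/(36s)$ to $D$. This bound never
exceeds $9s$, and it equals $8s$ at the midpoint. Thus $R(i,D)\le9s+1$ for all
$i$.

For $\phi=L_D^{-1}\e_i$ we have $k\sum_{v\in D}\phi(v)=1$. The derivation of
\eqref{eq:mp} applies to any nonempty $S$, and $S=D$ gives
$r_D(i)\le9s+1+1/k$. Hence
\[
J_2^*\le\tfrac f2(9s+2+1/k).
\]

Suppose instead that there is no cover of size $f$, and let $D$ be admissible.
Map each node of $D$ to a nearest original vertex. Some original edge $vw$ has
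neither end in the image. Then $D$ contains no node of its gadget, and no node
at distance less than $12s$ from $v$ or $w$. Grounding all remaining nodes can
only lower resistances. So each of the $f$ leaves of this gadget has
\[
r_D(i)\ge1+s+\tfrac12(12s+6s)=10s+1 .
\]
Attacking these leaves shows $J_2^*\ge\frac f2(10s+2)$.

Choose the constant $s$ so that $10s+2>\beta(9s+2+1/k)$. The payoff of a
$\beta$-approximate defense then distinguishes the two cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}
\begin{proof}
Replace $Z_p$ by $\min_sZ_s\max\{1,p/s\}$. No target increases, and $O$ still
meets all of them. Now $Z_p$ is nondecreasing and $Z_p/p$ is nonincreasing.

Choose budgets $p_1<\dots<p_\ell=n$ from the top down. The predecessor of $p_j$
is the largest $p$ with $Z_p\le Z_{p_j}/2$, if there is one. Write $Y_j=Z_{p_j}$
and $t_j=Y_j/p_j$. Then $Y_1+\dots+Y_j\le2Y_j$. For any $p$, the least $j$ with
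$p\le p_j$ satisfies
\begin{equation}\label{eq:scale}
Y_j\le2Z_p,\qquad pt_j\le Z_p .
\end{equation}

Given a net $T$, let $\hat u_v$ equal $u_v$ where $h_v>\frac23$, and zero
elsewhere. Its nonzero entries lie between $1/(6c_v)$ and $1/(2c_v)$. Let
$\mu_v$ be their sum. Define the increasing sets
\[
T_0=\emptyset,\qquad T_j=\{v\in T:6c_vt_j<1\}.
\]
For each $j\ge1$, impose the side constraints
\begin{gather*}
\sum_{v\in T_j}q_v\mu_v\le Y_j,\\
q_v=0\quad\text{if }v\in T_j\text{ and }\mu_v>Y_j .
\end{gather*}
To verify them for $q^O$, note that fewer than $p_j$ entries of $r_O$ exceed
$t_j$. These entries therefore sum to at most $Y_j$. If $v\in T_j$ and
$q_v^O=1$, then $r_O\ge\hat u_v>t_j$ on the support of $\hat u_v$, by
Lemma~\ref{lem:cell}. The supports are disjoint, so the first constraint holds.
The second follows because $q^O$ is binary.

Apply Lemma~\ref{lem:search} with $P=\{1,\dots,n\}$. We build $W$ from nodes
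with $q_v>0$. From each layer $T_j\setminus T_{j-1}$, take the
$\lceil s_j\rceil$ such nodes of smallest $\mu_v$, where $s_j$ is the sum of
$3q_v$ over the layer. Outside $T_\ell$, take all such nodes. Since $3q_v\le1$,
this is possible and gives $|W|\ge3\sum_vq_v$.

In layer $j$, the sum of $\mu_v$ over the first $\lfloor s_j\rfloor$ chosen
nodes is at most the sum of $3q_v\mu_v$ over the layer. At most one further node
is chosen, and it has $\mu_v\le Y_j$. Hence
\[
\sum_{v\in W\cap T_j}\mu_v\le3Y_j+(Y_1+\dots+Y_j)\le5Y_j .
\]
For $v\notin T_j$, all entries of $\hat u_v$ are at most $3t_j$. With $j$ as in
\eqref{eq:scale}, the vector $\hat u_W=\sum_W\hat u_v$ therefore satisfies
\[
\tn{\hat u_W}{p}\le5Y_j+3pt_j\le13Z_p .
\]

For $\frac12\le x\le\frac23$ we have $x-\frac12\le\frac34x(1-x)$. So
\eqref{eq:var} and \eqref{eq:net} give $u_W\le\hat u_W+\frac92\lambda\rho$, and
thus $\tn{u_W}{p}\le17.5\,\lambda^2Z_p$. As before, the case $p=1$ shows that
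the ratios $c_v/c_w$ on $W$ are $O(n)$. Proposition~\ref{prop:round} gives an
admissible $D$ with
\[
\tn{r_D}{p}\le\lambda^4(30+78.75)Z_p<110\,Z_p
\]
for every $p$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:list}}
\begin{proof}
Let $I$ consist of $n$ and the numbers $1,2,4,\dots$ below $n$. For an
admissible $O$ and $p\in I$, let $Z_p$ be $\tn{r_O}{p}$ rounded up to an integer
power of two. For other $p$, use the value at the next larger element of $I$.
Then $\tn{r_O}{p}\le Z_p\le4\tn{r_O}{p}$ for all $p$.

The value $Z_1$ lies between $1/\sum_jk_j$ and
$2\max_{k_j>0}\tn{r_{\{j\}}}{1}$, so it has polynomially many possibilities.
Along $I$, each value equals the previous one or is twice as large. There are
thus at most $2n$ sequences for each $Z_1$.

Run the algorithm of Theorem~\ref{thm:all} on all these sequences and list the
outputs. For each $O$, some listed $D$ has $\tn{r_D}{p}\le440\tn{r_O}{p}$ for
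all $p$. By Ky Fan's dominance theorem \cite[Ch.~IV]{Bhatia}, these $n$
inequalities imply the same inequality in every symmetric norm.
\end{proof}

\end{appendix}

\section{Conclusion}
On connected undirected networks with relative position and velocity feedback,
the defender's Stackelberg strategy can be approximated within a constant factor
without exceeding the budget. The constant is independent of the graph, the
gains and both budgets. We have not determined the best factor achievable in
polynomial time. Unless P${}={}$NP, it lies between $10/9$ and $44$. The proofs
use the symmetry of $L$ and do not cover directed networks.

\end{document}
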